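# Data-Free Output Regulation using Linear Time-Varying Tuning Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract**—A tuning regulator rejects constant and harmonic disturbances in an unknown stable plant, but its design requires the plant frequency response at each disturbance frequency. We ask whether these samples are needed when the regulator remains linear but may vary with time. We consider stable non-resonant plants with $m$ inputs and $r\le m$ errors, subject to disturbances at $q$ known signed frequencies. Controllers are linear, low-gain, and of fixed finite order. They must give exact regulation and a stability margin proportional to the gain, uniformly on compact sets of plants. In this class, a regulator using no plant data exists if and only if $m=r$, or $(r,m)=(1,2)$ and there is no constant disturbance. In both cases the minimal order is exactly $mq+1$, and we give an explicit design. In all other cases a finite bank of regulators suffices. For $\ell$ harmonics and no constant disturbance, the smallest bank has exactly $1+\ell\lfloor r(m-r)/2\rfloor$ members.

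## I. Introduction

Low-gain regulation needs remarkably little plant information. Davison's tuning regulator [2] and later low-gain designs [3], [4] use only samples of the frequency response of a stable plant. Chen and Simpson-Porco [1] proposed the *single-gain tuning regulator* (SGTR), which has minimal order, is computed from open-loop samples, and has a stability margin proportional to its one tuning parameter. The operator underlying that design is studied further in [5].

Some such information is indispensable for time-invariant controllers. Under integral action, one must know at least the sign of the determinant of the DC gain [6]. The established way to dispense with it is nonlinear adaptation, by switching [7] or by online estimation [8]–[10]. This gives up superposition, and with it the input-output bounds that follow automatically from exponential stability of a linear loop.

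Linear periodic control offers another route. It can stabilize finitely many plants simultaneously [11], and can replace adaptation for compact classes of minimum-phase plants [12]. It is therefore natural to ask whether the samples in [1] are required by the regulation problem, or only by time invariance. To our knowledge this question has not been addressed.

*Contributions:* We answer it for linear time-varying low-gain controllers of fixed finite order, under the specification in Problem 1.

First, we characterize when no data are needed, and find the minimal order (Theorem 1). For square plants, one state more than the SGTR replaces all frequency response data and retains a margin proportional to the gain. Redundant inputs make a data-free design impossible, except for two inputs, one error, and purely harmonic disturbances.

Second, we quantify the information needed otherwise, as the size of the smallest bank containing a suitable regulator for every plant (Theorem 2). We obtain the exact size for purely harmonic disturbances, and two-sided bounds when constant disturbances are present.

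The lower bounds rest on an internal model principle for time-varying controllers (Proposition 3), which turns regulation into triviality of a vector bundle. It extends the reasoning of Francis and Wonham [13] without assuming periodicity. Robust regulation of time-varying *plants* is a different problem; see [14].

Several ideas are borrowed. Oscillating feedback whose average effect is insensitive to a sign appears in [15], [16], and adjoints are obtained from plant experiments in [17]. Our averaged dynamics have the skew-symmetric form of [18]. The two-input design uses Alamouti's space-time code [19], whose exceptional role among complex orthogonal designs is known from [20].

*Notation:* We write $\mathrm j=\sqrt{-1}$, $\bar Z$ for the entrywise conjugate, and $\otimes$ for the Kronecker product. A set $J\subset\mathbb R$ is *symmetric* if $J=-J$. For finite symmetric $J$, $\mathcal E_J$ is the $|J|$-dimensional space of real trigonometric polynomials with frequencies in $J$. Signals are identified when equal almost everywhere.

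## II. Review: Low-Gain Output Regulation

### A. General Problem Formulation

Consider the linear time-invariant plant
$$
\dot x=Ax+Bu,\qquad e=Cx+Du+d, \tag{1}
$$
with $A$ Hurwitz, $u\in\mathbb R^m$, $e\in\mathbb R^r$, and $1\le r\le m$. Its transfer matrix is $\hat P$. For $u$ bounded on $\mathbb R$, we write $Pu$ for the steady-state output when $d=0$.

The known frequency set $\Omega\ne\emptyset$ consists of $\pm\omega_1,\dots,\pm\omega_\ell$, with distinct $\omega_k>0$, and possibly $0$. We put $q=|\Omega|$. The disturbance $d$ is an arbitrary element of $\mathcal E_\Omega^r$. Disturbances entering the state equation reduce to this form after subtracting their steady-state response.

The plant is *admissible* if it satisfies the non-resonance condition
$$
\operatorname{rank}\hat P(\mathrm j\omega)=r,\qquad \omega\in\Omega .
$$
A *compact family* is a compact set of admissible quadruples $(A,B,C,D)$ of a common, arbitrary order.

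### B. The Single-Gain Tuning Regulator

The SGTR of [1], where $0\in\Omega$, is
$$
\dot\eta=\Phi\eta+Ge,\qquad u=-F(\epsilon)\eta. \tag{2}
$$
Here $(\Phi,G)$ is an internal model of order $rq$. The gain $F(\epsilon)=\mathcal O(\epsilon)$ is computed from the samples $\hat P(\mathrm j\omega)$, $\omega\in\Omega$. For small $\epsilon$, the closed loop has margin at least $c\epsilon$ for some $c>0$. We will keep the linearity, the single parameter, and the order of the margin.

## III. The Data-Free Tuning Regulator

### A. Problem Statement

We consider controllers
$$
\dot\xi=A_c(t)\xi+B_c(t)e,\qquad u=C_c(t)\xi+D_c(t)e, \tag{3}
$$
of order $n_c$, with coefficients bounded and measurable on $\mathbb R$.

**Definition 1 (Regulation).** The controller (3) *regulates* (1) *with margin* $\lambda>0$ if $I-DD_c(t)$ has a bounded inverse and:

- **(R1)** for some $M$, the closed-loop transition matrix has norm at most $Me^{-\lambda(t-t_0)}$ for all $t\ge t_0$;
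- **(R2)** for every $d\in\mathcal E_\Omega^r$, the closed loop has a solution, bounded on $\mathbb R$, with $e\equiv0$.

It does so *robustly* if it also regulates, with some positive margin, all plants whose matrices are sufficiently close to $(A,B,C,D)$.

These conditions give exponential convergence of $e$ from every initial time and state.

**Definition 2 (Low-gain family).** A *low-gain family* is a collection $(\mathcal C_\epsilon)_{\epsilon>0}$ of controllers (3) of one fixed order such that, for some $\kappa$, all $t$, and all small $\epsilon$,
$$
\|B_c(t)\|\le\kappa\epsilon,\qquad \|C_c(t)\|\le\kappa,\qquad \|D_c(t)\|\le\kappa\epsilon .
$$

The SGTR is a low-gain family in the coordinates $\xi=\epsilon\eta$.

**Problem 1 (Complete bank).** Given only $(r,m,\Omega)$, find low-gain families $\mathcal C^1,\dots,\mathcal C^b$ with the following property. For every compact family there are $c,\epsilon^\star>0$ such that, for each $\epsilon\in(0,\epsilon^\star)$ and each plant in the family, some $\mathcal C^i_\epsilon$ robustly regulates the plant with margin $c\epsilon$.

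We call such a list a *complete bank*, and let $b^\star$ denote its least possible size. The index $i$ is all the plant information used in the design. A complete bank of size one is a *data-free tuning regulator*.

### B. Stability Analysis

Our designs use one of two frequency sets,
$$
J=\Omega\qquad\text{or}\qquad J=\Omega\cup\{\pm(\omega_k+\mu):1\le k\le\ell\},
$$
where $p=r|J|$ and $\mu=3p\sqrt\epsilon$. We take $\epsilon$ small enough that the listed frequencies are distinct.

Let the column $\psi(t)$ list $1$ (if $0\in J$) and $\sqrt2\cos\omega t$, $\sqrt2\sin\omega t$ for the positive $\omega\in J$. Put $Y=\psi^{\mathsf T}\otimes I_r$. The columns of $Y$ form a basis of $\mathcal E_J^r$, and $Y^{\mathsf T}Y$ has mean $I_p$.

Let $U(t)$ be an $m\times p$ matrix with columns in $\mathcal E_J^m$, whose Fourier coefficients do not depend on $\epsilon$. There is a unique $L\in\mathbb R^{p\times p}$ with
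$$
PU=YL .
$$
This matrix plays the role of the steady-state loop gain in [1], but the controller will not know it.

Finally, let $\varphi(\tau)=\sqrt2\operatorname{col}(\cos\tau,\dots,\cos p\tau)$. It has mean zero, and $\varphi\varphi^{\mathsf T}$ has mean $I_p$. With $\varphi_f=\varphi(\sqrt\epsilon\,t)$ and $\varphi_s=\varphi(\epsilon t)$, consider
$$
\boxed{\;
\begin{aligned}
\dot a&=-\epsilon\,\varphi_f\,y, &\qquad y&=\varphi_s^{\mathsf T}Y^{\mathsf T}e,\\
\dot\zeta&=\epsilon\,(y-\zeta), & u&=U\,(a+\varphi_f\zeta).
\end{aligned}\;} \tag{4}
$$
Here $a\in\mathbb R^p$ and $\zeta\in\mathbb R$, so (4) is a low-gain family of order $p+1$.

The scalar $\zeta$ is sent back through the plant on the carrier $\varphi_f$. Correlating the response with the same carrier produces $L^{\mathsf T}$. In the slow time $\tau=\epsilon t$, the averaged loop will be
$$
z'=\mathcal M_0(\tau)z,\qquad
\mathcal M_0=\begin{bmatrix}0&-L^{\mathsf T}\varphi(\tau)\\ \varphi(\tau)^{\mathsf T}L&-1\end{bmatrix}. \tag{5}
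$$
The unknown $L$ appears only in the skew-symmetric part. The next lemma is proved in the appendix.

**Lemma 1 (Averaged system).** *Suppose the singular values of $L$ lie in $[\underline\sigma,\overline\sigma]$, with $\underline\sigma>0$, and put*
$$
\gamma=\left(\frac{\min\{1,\underline\sigma/p\}}{8+40p\overline\sigma^2}\right)^2 .
$$
*Then the transition matrix of (5) satisfies $\|X(\tau,\tau_0)\|\le e^{4\pi\gamma}e^{-\gamma(\tau-\tau_0)}$ for $\tau\ge\tau_0$.*

**Proposition 1 (Stability of the regulator).** *Fix a compact family and $0<\underline\sigma\le\overline\sigma$. There is $\epsilon^\star>0$ such that, for $\epsilon\in(0,\epsilon^\star)$, (4) robustly regulates with margin $\gamma\epsilon/2$ every plant in the family whose $L$ has singular values in $[\underline\sigma,\overline\sigma]$. The constant $M$ in (R1) can be chosen independently of $\epsilon$ and of the plant.*

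*Proof:* All estimates below are uniform in $t$ and over the plants in question. Let $\Pi(t)$ be the bounded solution of $\dot\Pi=A\Pi+BU$. It is $\mathcal O(1)$, and $C\Pi+DU=YL$.

Write $d=Yd_0$ and put $a_*=-L^{-1}d_0$. Then $(x,a,\zeta)=(\Pi a_*,a_*,0)$ is a bounded solution with $e\equiv0$. This proves (R2).

For (R1), set $d=0$, $v=a+\varphi_f\zeta$, and $\tilde x=x-\Pi v$. From (4),
$$
\dot v=(\dot\varphi_f-\epsilon\varphi_f)\zeta=\mathcal O(\sqrt\epsilon)\zeta,\qquad e=C\tilde x+YLv .
$$
With $\xi=\operatorname{col}(a,\zeta)$, we obtain
$$
\dot{\tilde x}=A\tilde x+\mathcal O(\sqrt\epsilon)\xi,\qquad
\dot\xi=\epsilon\mathcal M(t)\xi+\mathcal O(\epsilon)\tilde x,
$$
where
$$
\mathcal M=\begin{bmatrix}-\varphi_f\\1\end{bmatrix}\varphi_s^{\mathsf T}Y^{\mathsf T}YL\begin{bmatrix}I_p&\varphi_f\end{bmatrix}-\begin{bmatrix}0&0\\0&1\end{bmatrix}.
$$

The matrix $\mathcal M$ is a sum of boundedly many exponentials with bounded coefficients. Their frequencies are $\varpi+j\sqrt\epsilon+j'\epsilon$, where $\varpi\in J-J$, $|j|\le2p$, and $|j'|\le p$. The terms with $\varpi=0$ and $j=0$ sum to $\mathcal M_0(\epsilon t)$, because
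$$
\varphi_f\,(\varphi_s^{\mathsf T}L\varphi_f)=\varphi_f\varphi_f^{\mathsf T}L^{\mathsf T}\varphi_s .
$$
For small $\epsilon$, each nonzero $\varpi$ has modulus at least $3p\sqrt\epsilon$. Hence every other term has frequency of modulus at least $\sqrt\epsilon/2$. It follows that $\mathcal M(t)-\mathcal M_0(\epsilon t)$ has a primitive $H(t)=\mathcal O(\epsilon^{-1/2})$.

The near-identity change $\xi=(I+\epsilon H)z$ now gives
$$
\dot{\tilde x}=A\tilde x+\mathcal O(\sqrt\epsilon)z,\qquad
\dot z=\epsilon\big(\mathcal M_0(\epsilon t)+\mathcal O(\sqrt\epsilon)\big)z+\mathcal O(\epsilon)\tilde x .
$$
Let $A^{\mathsf T}Q+QA=-I$ and
$$
W(\tau)=\int_\tau^\infty e^{\gamma(\tau'-\tau)}X(\tau',\tau)^{\mathsf T}X(\tau',\tau)\,d\tau' .
$$
By Lemma 1 and boundedness of $\mathcal M_0$, the matrix $W$ is uniformly bounded and uniformly positive definite. It satisfies $W'+\mathcal M_0^{\mathsf T}W+W\mathcal M_0=-\gamma W-I$.

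For $V=\theta\,\tilde x^{\mathsf T}Q\tilde x+z^{\mathsf T}W(\epsilon t)z$, there is $k>0$, independent of $\theta>0$, such that
$$
\dot V\le-\theta|\tilde x|^2-\epsilon\gamma z^{\mathsf T}Wz-\epsilon(1-k\sqrt\epsilon)|z|^2+k(\theta\sqrt\epsilon+\epsilon)|\tilde x||z| .
$$
Choose $\theta=1/(4k^2)$. For small $\epsilon$, the last term is at most
$$
\sqrt{\theta\epsilon}\,|\tilde x||z|\le\tfrac\theta2|\tilde x|^2+\tfrac\epsilon2|z|^2 .
$$
Thus $\dot V\le-\gamma\epsilon V$ for small $\epsilon$. Both coordinate changes and their inverses are uniformly bounded, so (R1) follows.

For fixed $\epsilon$, uniform exponential stability, the Hurwitz property of $A$, and invertibility of $L$ persist under small plant perturbations. This gives robustness. $\square$

An arbitrary bounded output disturbance enters the state equations through $B_c=\mathcal O(\epsilon)$. Proposition 1 therefore also bounds the $L^\infty$ gain from such a disturbance to $e$, independently of $\epsilon$.

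### C. Choice of the Internal Model

It remains to choose $U$ so that $L$ is invertible. If $m=r$, take $J=\Omega$ and $U=Y$. The singular values of $L$ are then those of the samples $\hat P(\mathrm j\omega)$, $\omega\in\Omega$.

If $m>r$, we use the larger set $J$. Fix $K_0\in\mathbb R^{m\times r}$ and $K',K''\in\mathbb C^{m\times r}$. Let $a$ collect $\alpha_0\in\mathbb R^r$ (present only if $0\in\Omega$) and the real and imaginary parts of $\alpha_k,\beta_k\in\mathbb C^r$. Define $U$ by
$$
U(t)a=K_0\alpha_0+\sqrt2\operatorname{Re}\sum_{k=1}^\ell\Big[(K'\alpha_k+K''\beta_k)e^{\mathrm j\omega_kt}+(K''\bar\alpha_k-K'\bar\beta_k)e^{\mathrm j(\omega_k+\mu)t}\Big]. \tag{6}
$$

As $\epsilon\to0$, the matrix $L$ converges to a limit $L_0$, uniformly on compact families. Replacing the output phasor at $\omega_k+\mu$ by minus its conjugate is an isometry. Hence the singular values of $L_0$ are those of $\hat P(0)K_0$ (if $0\in\Omega$) and of
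$$
\mathcal H(Z)=\begin{bmatrix}ZK'&ZK''\\-\overline{ZK''}&\overline{ZK'}\end{bmatrix},\qquad Z=\hat P(\mathrm j\omega_k),\quad 1\le k\le\ell .
$$
For $(r,m)=(1,2)$ and $[K'\ K'']=I_2$, this is the Alamouti matrix
$$
\mathcal H(Z)=\begin{bmatrix}z_1&z_2\\-\bar z_2&\bar z_1\end{bmatrix}. \tag{7}
$$
Both of its singular values equal $\|Z\|$, so it is invertible for every admissible plant.

From now on, put
$$
h=\lfloor r(m-r)/2\rfloor .
$$

**Proposition 2 (A complete bank).** *Let $b=1+\ell h$ if $0\notin\Omega$, and $b=1+\ell h+r(m-r)$ if $0\in\Omega$. For Lebesgue-almost every choice of $b$ triples $(K_0,K',K'')$, the corresponding regulators (4), (6) form a complete bank.*

*Proof:* Call $(K',K'')$ *bad* for a full-row-rank $Z$ if $\mathcal H(Z)$ is singular. This depends only on the row space of $Z$, since $\mathcal H(RZ)=\operatorname{diag}(R,\bar R)\mathcal H(Z)$. The row spaces form a Grassmannian of real dimension $2r(m-r)$.

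The matrix $\mathcal H(Z)$ is the complex representation of an $r\times r$ quaternion matrix. Such a matrix is singular exactly when it annihilates a quaternionic line. These lines depend on $4(r-1)$ real parameters, and annihilating a given line imposes $4r$ real conditions. Singular quaternion matrices therefore have real codimension at least four.

The linear map $(K',K'')\mapsto(ZK',ZK'')$ is onto. So, for fixed $Z$, the bad pairs form a semialgebraic set of codimension at least four. The $(h+1)$-tuples of pairs that are all bad for some common $Z$ thus form a semialgebraic set of codimension at least
$$
4(h+1)-2r(m-r)>0 .
$$
For almost every bank, each $Z$ consequently has at most $h$ bad members.

At frequency zero, singularity of $ZK_0$ has codimension one, and the real Grassmannian has dimension $r(m-r)$. The same count gives at most $r(m-r)$ bad members.

Summing over the frequencies, every admissible plant has a member $i$ whose limit $L^i_0$ is invertible. The function $\max_i\sigma_{\min}(L_0^i)$ is continuous, and hence bounded away from zero on compact families. Uniform convergence of $L^i$ and Proposition 1 complete the proof. $\square$

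A suitable member can be selected from the samples $\hat P(\mathrm j\omega)$ alone, independently of $\epsilon$.

### D. Necessary Conditions

For a controller (3), define its space of *free outputs*
$$
\mathcal U=\{C_c\xi:\ \dot\xi=A_c\xi,\ \xi\text{ bounded on }\mathbb R\},\qquad \dim\mathcal U\le n_c .
$$
Let $\mathcal V_N$ be the space of $r\times m$ transfer matrices $R(s)/(s+1)^N$, with $R$ a real polynomial matrix of degree at most $N$. We realize its elements with fixed $(A,B)$ and with $(C,D)$ linear in $R$.

A time-varying controller may have free outputs at many frequencies besides $\Omega$, or ones that are not almost periodic. The next result shows that robust regulation nevertheless takes place within a square, purely harmonic subsystem.

**Proposition 3 (Time-varying internal model principle).** *Let $N\ge n_c$, and suppose (3) regulates every plant in a nonempty open set $\mathcal O\subset\mathcal V_N$. Then there is a finite symmetric $J\supseteq\Omega$ such that every $P\in\mathcal O$ maps*
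$$
\mathcal U_J=\mathcal U\cap\mathcal E_J^m
$$
*bijectively onto $\mathcal E_J^r$. In particular, $r|J|\le\dim\mathcal U$.*

*Proof:* Let $P\in\mathcal O$. If $u\in\mathcal U$ and $Pu=0$, then $u$ comes from a solution of the unforced closed loop that is bounded on $\mathbb R$. By (R1), this solution is zero. Thus $P$ is injective on $\mathcal U$. Condition (R2) gives $\mathcal E_\Omega^r\subseteq P\mathcal U$.

We will use the following fact.

$(\ast)$ *If a fixed signal $y$ belongs to $P\mathcal U$ for all $P$ in a nonempty open subset of $\mathcal O$, then it does so for all $P\in\mathcal O$.*

To see this, take a basis $u_1,\dots,u_k$ of $\mathcal U$. The signals $y$ and $Pu_j$, for $P\in\mathcal V_N$, lie in one finite-dimensional space. The exterior product $Pu_1\wedge\dots\wedge Pu_k\wedge y$ is polynomial in $P$ and vanishes on an open set, so it vanishes identically. Independence of the $Pu_j$ for $P\in\mathcal O$ proves $(\ast)$.

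Define
$$
J=\{\omega:\ \mathcal E^r_{\{\pm\omega\}}\subseteq P\mathcal U\text{ for all }P\in\mathcal O\}.
$$
This set is symmetric and contains $\Omega$. It is finite because $\mathcal U$ is finite-dimensional.

Fix $y\in\mathcal E_J^r$, and let $u_P\in\mathcal U$ be the unique solution of $Pu_P=y$. We must show that $u_P\in\mathcal E_J^m$. It solves a consistent finite linear system of full column rank, so it is smooth in $P\in\mathcal O$. Differentiating in a direction $\Delta\in\mathcal V_N$ gives
$$
\Delta u_P=-P\,\partial_\Delta u_P\in P\mathcal U .
$$
Let $f$ be any component of $u_P$. Taking $\Delta$ with a single nonzero entry, we obtain
$$
(gf)\,\mathbf e_i\in P\mathcal U,\qquad 1\le i\le r, \tag{8}
$$
for every scalar filter $g=\rho(s)/(s+1)^N$ with $\deg\rho\le N$. Here $\mathbf e_i$ are the coordinate vectors.

These filters form a space of dimension $N+1>\dim P\mathcal U$. Hence some nonzero $g$ annihilates $f$, and $\rho(d/dt)f=0$ in distributions. Since $f$ is bounded on $\mathbb R$, it is a trigonometric polynomial with at most $N$ frequencies.

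By polynomial interpolation, the signals $gf$ exhaust all real trigonometric polynomials with those frequencies. So (8) gives $\mathcal E^r_{\{\pm\omega\}}\subseteq P\mathcal U$ whenever $\omega$ occurs in $u_P$.

The coefficient at $\omega$ is a linear function on the finite-dimensional space of trigonometric polynomials in $\mathcal U$. Occurrence of $\omega$ in $u_P$ is therefore an open condition on $P$. Now $(\ast)$ shows that $\omega\in J$.

Thus $P:\mathcal U_J\to\mathcal E_J^r$ is onto, and it is already known to be injective. $\square$

The set $J$ may depend on $\epsilon$, whereas the compact family in Problem 1 must be fixed first. The following lemma, proved in the appendix, supplies one family that works for every $J$ of bounded size.

**Lemma 2 (Test plants).** *For each $N\ge q$ there is a compact family $\mathcal K\subset\mathcal V_N$ with the following property. Every symmetric $J\supseteq\Omega$ with $|J|\le N$ has a partition*
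$$
J=\Gamma_0\cup\bigcup_{k=1}^\ell\big(\Gamma_k\cup(-\Gamma_k)\big),\qquad \omega_k\in\Gamma_k\subset(0,\infty),
$$
*with $\Gamma_0$ possibly empty, such that for any $Z_0\in\mathbb R^{r\times m}$ and $Z_1,\dots,Z_\ell\in\mathbb C^{r\times m}$ with orthonormal rows, some $P\in\mathcal K$ satisfies*
$$
\hat P(\mathrm j\omega)=Z_k\qquad\text{for all }\omega\in\Gamma_k,\ 0\le k\le\ell .
$$

Let $\mathbb G_{\mathbb R}$ and $\mathbb G_{\mathbb C}$ be the Grassmannians of $(m-r)$-dimensional subspaces of $\mathbb R^m$ and $\mathbb C^m$. On
$$
\mathbb X=\mathbb G_{\mathbb R}\times\mathbb G_{\mathbb C}^{\ell},
$$
let $\mathcal N_0,\dots,\mathcal N_\ell$ be the tautological bundles of the factors, regarded as real vector bundles.

**Lemma 3 (Reduction to a covering problem).** *Suppose a complete bank of size $b$ is given. For every sufficiently small $\epsilon$, the space $\mathbb X$ is covered by at most $b$ open sets $\mathbb X_i$, indexed by members of the bank, such that*
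$$
\mathcal B_i=\bigoplus_{k=0}^\ell\mathcal N_k^{\oplus n_{ik}}
$$
*is trivial over $\mathbb X_i$. Here $n_{ik}\ge1$ for $k\ge1$, and $n_{i0}$ is odd if $0\in\Omega$. The free outputs of $\mathcal C^i_\epsilon$ satisfy*
$$
\dim\mathcal U^i\ge r\Big(n_{i0}+2\sum_{k=1}^\ell n_{ik}\Big). \tag{9}
$$

*Proof:* Let $N\ge q$ be at least the sum of the orders in the bank, and take $\mathcal K$ from Lemma 2. Let $\mathcal O_i$ be the interior, in $\mathcal V_N$, of the set of plants regulated by $\mathcal C^i_\epsilon$. For small $\epsilon$, these sets cover $\mathcal K$. Discard the empty ones.

Proposition 3 gives a frequency set $J_i$ for each remaining index, and $|\bigcup_iJ_i|\le N$. Partition this union by Lemma 2, and put $n_{ik}=|J_i\cap\Gamma_k|$. Since $\Omega\subseteq J_i$, we have $n_{ik}\ge1$ for $k\ge1$. The set $J_i\cap\Gamma_0$ is symmetric, so its size is odd if $0\in\Omega$. The bound (9) is the inequality $r|J_i|\le\dim\mathcal U^i$.

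Fourier coefficients identify
$$
\mathcal E_{J_i}^m\cong(\mathbb R^m)^{n_{i0}}\oplus\bigoplus_{k=1}^\ell(\mathbb C^m)^{n_{ik}} .
$$
This makes $\mathcal B_i$ a subbundle of the trivial bundle with fibre $\mathcal E_{J_i}^m$. Let $\mathbb X_i$ be the open set where its fibre is complementary to the fixed subspace $\mathcal U^i_{J_i}$. Projection onto $\mathcal E_{J_i}^m/\mathcal U^i_{J_i}$ trivializes $\mathcal B_i$ over $\mathbb X_i$.

Any point of $\mathbb X$ has the form $(\ker Z_0,\dots,\ker Z_\ell)$, with the $Z_k$ as in Lemma 2. The corresponding test plant belongs to some $\mathcal O_i$. Its kernel on $\mathcal E_{J_i}^m$ is exactly the fibre of $\mathcal B_i$ at that point. By Proposition 3, this kernel is complementary to $\mathcal U^i_{J_i}$. Hence the point lies in $\mathbb X_i$. $\square$

The last ingredient shows that one state must lie outside the internal model.

**Lemma 4 (Necessity of an extra state).** *For a data-free tuning regulator, $n_c\ge\dim\mathcal U+1$ for all sufficiently small $\epsilon$.*

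*Proof:* Apply the regulator to the two static plants $\pm Z$, where $Z=[I_r\ 0]$. The unforced controller state obeys $\dot\xi=A_\pm\xi$, with
$$
A_\pm=A_c\pm B_c(I\mp ZD_c)^{-1}ZC_c .
$$
Definition 2 gives $A_++A_--2A_c=\mathcal O(\epsilon^2)$, uniformly in $t$. By (R1) and Liouville's formula,
$$
\int_{-T}^0\operatorname{tr}A_\pm\,dt\le n_c(\log M-c\epsilon T).
$$
Adding these two inequalities shows that, for small fixed $\epsilon$, $\int_{-T}^0\operatorname{tr}A_c\,dt\to-\infty$ as $T\to\infty$.

The transition matrix of $\dot\xi=A_c\xi$ from $0$ to $-T$ therefore has unbounded determinant. Its bounded solutions form a proper subspace of the solution space, so $\dim\mathcal U<n_c$. $\square$

### E. Solution of the Design Problem

We use standard facts on characteristic classes [21]. The Stiefel–Whitney classes $w_1,w_2$ and the rational Pontryagin class $\mathsf p_1$ vanish on trivial bundles. The classes $w_1$ and $\mathsf p_1$ are additive under direct sums. For the real bundle underlying a complex bundle,
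$$
w_2=c_1\bmod2,\qquad \mathsf p_1=c_1^2-2c_2 .
$$
We also use the cup-product principle. If finitely many open sets cover a space, and the $i$th of a list of cohomology classes vanishes on the $i$th set, then the product of the classes is zero.

The following computation is given in the appendix.

**Lemma 5 (Height of the Pontryagin class).** *Let $\varrho\in H^4(\mathbb G_{\mathbb C};\mathbb Q)$ be $\mathsf p_1$ of the tautological bundle. Then $\varrho^h\ne0$ and $\varrho^{h+1}=0$.*

We can now state the main results.

**Theorem 1 (Data-free tuning regulators).** *A data-free tuning regulator in the sense of Problem 1 exists if and only if*

1. *$m=r$, or*
2. *$(r,m)=(1,2)$ and $0\notin\Omega$.*

*In both cases its minimal order is $mq+1$, and this order is attained by (4).*

**Theorem 2 (Size of the smallest complete bank).** *If $0\notin\Omega$, then*
$$
b^\star=1+\ell\left\lfloor\frac{r(m-r)}2\right\rfloor .
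$$
*If $0\in\Omega$ and $m>r$, then*
$$
1+\max\{\ell h,\ r,\ m-r\}\le b^\star\le1+\ell h+r(m-r).
$$
*In particular, $b^\star=m$ when $\Omega=\{0\}$, $m>r$, and $r\in\{1,m-1\}$.*

*Proof of Theorem 2:* The upper bounds are Proposition 2. For the lower bounds, take a complete bank and the cover from Lemma 3.

Suppose $b\le\ell h$. By repeating sets, we may assume the cover has exactly $\ell h$ members. Fix a point of $\mathbb G_{\mathbb R}$ and restrict to $\mathbb G_{\mathbb C}^\ell$. Write $\varrho_k$ for the class $\varrho$ on the $k$th factor. Then
$$
\mathsf p_1(\mathcal B_i)=\sum_{k=1}^\ell n_{ik}\varrho_k
$$
vanishes on the $i$th set. The product of these $\ell h$ classes is therefore zero.

On the other hand, $\varrho_k^{h+1}=0$ and all $n_{ik}$ with $k\ge1$ are positive. Expanding the product leaves a positive multiple of $\varrho_1^h\cdots\varrho_\ell^h$. This is nonzero by Lemma 5 and the Künneth formula, a contradiction. Hence $b\ge1+\ell h$.

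Now let $0\in\Omega$ and $m>r$, and restrict instead to $\mathbb G_{\mathbb R}$. Since $n_{i0}$ is odd, $w_1(\mathcal B_i)=w_1(\mathcal N_0)$. Thus $w_1(\mathcal N_0)^b=0$.

The Grassmannian contains a copy of $\mathbb{RP}^{m-r}$, formed by the hyperplanes of a fixed $\mathbb R^{m-r+1}$. It also contains a copy of $\mathbb{RP}^{r}$, formed by adding a variable line to a fixed $\mathbb R^{m-r-1}$. On each copy, $w_1(\mathcal N_0)$ is the generator of the mod-two cohomology ring. Hence $b>\max\{r,m-r\}$. $\square$

*Proof of Theorem 1:* If $m=r$, Proposition 1 with $U=Y$ gives a data-free regulator of order $rq+1=mq+1$. In the second case, (6) and (7) give one of order $4\ell+1=mq+1$.

Conversely, let $m>r$ and $b^\star=1$. Theorem 2 forces $0\notin\Omega$. Then $\ell\ge1$, so $h=0$. This means $r(m-r)=1$, that is, $(r,m)=(1,2)$.

By Lemma 4, minimality follows once we show that $\dim\mathcal U\ge mq$. For $m=r$, this follows from $\mathcal E_\Omega^r\subseteq P\mathcal U$.

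In the second case, $\mathbb G_{\mathbb C}=\mathbb{CP}^1$, and Lemma 3 says that $\mathcal B_1$ is trivial on all of $\mathbb X$. Restrict it to the $k$th complex factor. There $w_2(\mathcal B_1)$ is $n_{1k}$ times the nonzero element of $H^2(\mathbb{CP}^1;\mathbb Z/2)$. Thus $n_{1k}$ is even, and so at least two. Inequality (9) gives $\dim\mathcal U\ge4\ell=mq$. $\square$

### F. Design Procedure

In the two cases of Theorem 1, the design has three steps.

1. If $m=r$, take $J=\Omega$ and $U=Y$. Otherwise, use (6) with $[K'\ K'']=I_2$.
2. Implement (4). No identification experiment is required.
3. Select a constant $\epsilon>0$. Regulation is guaranteed for all $\epsilon$ below a plant-dependent threshold.

## IV. Application: Four-Tank Process

The linearized four-tank process of [22], also used in [1], is stable with $r=m=2$. For valve settings $\nu_1,\nu_2\in(0,1)$ and time constants $T_1,\dots,T_4>0$, the determinant of its transfer matrix is a positive multiple of
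$$
\frac{\nu_1\nu_2(1+sT_3)(1+sT_4)-(1-\nu_1)(1-\nu_2)}{\prod_{i=1}^4(1+sT_i)} .
$$
At $s=\mathrm j\omega\ne0$, the numerator has nonzero imaginary part. At $s=0$, it equals $\nu_1+\nu_2-1$. With the frequencies $\Omega=\{0,\pm0.01,\pm0.1\}$ from [1], the plant is therefore admissible exactly when $\nu_1+\nu_2\ne1$.

The DC determinant changes sign between the minimum-phase and nonminimum-phase configurations. No time-invariant integral controller serves both [6], and the tenth-order SGTR must be redesigned between them.

By Theorem 1, the eleventh-order regulator (4) serves both without redesign. On any compact set of process parameters avoiding $\nu_1+\nu_2=1$, a single sufficiently small $\epsilon$ works throughout.

## V. Conclusions

For stable non-resonant square plants, the frequency response data in a tuning regulator can be exchanged for time variation and exactly one additional state. Among linear low-gain controllers of fixed order, redundant inputs prevent this exchange, apart from one exceptional case. For purely harmonic disturbances, we have determined exactly how large a bank is then required.

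The exact bank size with constant disturbances and $m>r$ remains open in general. The margin constant in Lemma 1 is conservative, and we have not optimized the transient performance. Our lower bounds concern exact regulation with uniform internal exponential stability. They do not apply to nonlinear controllers, or to designs that accept weaker stability.

## Appendix: Supplementary Proofs

*Proof of Lemma 1:* Write $z=\operatorname{col}(a,\zeta)$, with initial value $z_0=\operatorname{col}(a_0,\zeta_0)$ at $\tau=0$. Let $\|\cdot\|_2$ be the norm of $L^2(0,2\pi)$. By skew symmetry, $(|z|^2)'=-2\zeta^2$.

Put $\Lambda=2\pi p\overline\sigma^2$, so that $\|L^{\mathsf T}\varphi\|_2^2\le\Lambda$. Cauchy–Schwarz gives $|a(\tau)-a_0|\le\sqrt\Lambda\,\|\zeta\|_2$ on $[0,2\pi]$. Define
$$
f(\tau)=\zeta_0+\int_0^\tau\varphi^{\mathsf T}La_0=\zeta_0+\sqrt2\sum_{j=1}^p\frac{(La_0)_j}{j}\sin j\tau .
$$
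Orthogonality yields
$$
\|f\|_2^2\ge2\pi\min\{1,\underline\sigma/p\}^2|z_0|^2 .
$$
The equation for $\zeta$ gives
$$
|\zeta(\tau)-f(\tau)|=\left|\int_0^\tau\big(\varphi^{\mathsf T}L(a-a_0)-\zeta\big)\right|\le\sqrt{2\pi}\,(\Lambda+1)\|\zeta\|_2 .
$$
Hence
$$
\|f\|_2\le\big(1+2\pi(\Lambda+1)\big)\|\zeta\|_2\le(8+40p\overline\sigma^2)\|\zeta\|_2 .
$$
It follows that $\|\zeta\|_2^2\ge2\pi\gamma|z_0|^2$, and so
$$
|z(2\pi)|^2\le(1-4\pi\gamma)|z_0|^2\le e^{-4\pi\gamma}|z_0|^2 .
$$
The system is $2\pi$-periodic and $|z|$ is nonincreasing. Any interval $[\tau_0,\tau]$ contains at least $(\tau-\tau_0)/(2\pi)-2$ full periods starting at multiples of $2\pi$, which gives the bound. $\square$

*Proof of Lemma 2:* If $\ell=0$, take the constant plants with orthonormal rows and $\Gamma_0=J$.

Otherwise, choose $\delta>0$ such that the closed intervals of radius $(N+3)\delta$ about $0,\pm\omega_1,\dots,\pm\omega_\ell$ are disjoint. At least one of the $N+1$ disjoint sets
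$$
S_j=\big\{\omega:\ j\delta<\operatorname{dist}(\omega,\Omega\setminus\{0\})<(j+1)\delta\big\},\qquad 1\le j\le N+1,
$$
misses $J$. For such a $j$, put $\Gamma_k=\{\omega\in J:|\omega-\omega_k|\le j\delta\}$ for $k\ge1$. Let $\Gamma_0$ contain the points of $J$ outside all the sets $\pm\Gamma_k$.

In the variable $z=(1-s)/(1+s)$, the space $\mathcal V_N$ consists of the real matrix polynomials of degree at most $N$. The frequencies outside $S_j$, together with infinity, map onto finitely many disjoint closed arcs of the unit circle.

Define a function $f$ equal to $Z_k$ on the arc about $\omega_k$, to $\bar Z_k$ on the arc about $-\omega_k$, and to $Z_0$ on the remaining arcs. Extend it as a locally constant function to a neighbourhood of the arcs. Then $f$ is holomorphic there, and $\|f\|=1$.

Interpolate $f$ at the images of $J$ by a polynomial of degree less than $|J|$. By conjugate symmetry and uniqueness, the interpolant has real coefficients. Its Newton coefficients are the divided differences
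$$
f[z_0,\dots,z_i]=\frac1{2\pi\mathrm j}\oint\frac{f(z)\,dz}{(z-z_0)\cdots(z-z_i)},
$$
where the contour surrounds the arcs and depends only on $j$. The coefficients of the interpolant are therefore bounded by a constant $R_0$ independent of $J$ and of the $Z_k$.

Let $\mathcal K$ consist of the elements of $\mathcal V_N$ whose coefficients in $z$ are bounded by $R_0$ and whose values at $s=\mathrm j\omega$, $\omega\in\Omega$, have orthonormal rows. This set is compact, its plants are admissible, and it contains every interpolant constructed above. $\square$

*Proof of Lemma 5:* Since $4(h+1)>2r(m-r)=\dim_{\mathbb R}\mathbb G_{\mathbb C}$, we have $\varrho^{h+1}=0$. If $h=0$, there is nothing more to prove.

Let $y_1,\dots,y_{m-r}$ be the Chern roots of the dual tautological bundle, so that $\varrho=\sum_iy_i^2$. We use two classical facts.

- The Schur polynomials $s_\lambda(y)$ whose Young diagram fits in the $(m-r)\times r$ rectangle form a basis of the rational cohomology. All other Schur polynomials vanish in it [23].
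- By the Murnaghan–Nakayama rule [24], $\varrho\,s_\lambda$ is the signed sum of the Schur polynomials whose diagrams arise by adding one domino to $\lambda$. A horizontal domino has sign $+$, and a vertical domino has sign $-$.

Thus the coefficient of $s_\lambda$ in $\varrho^h$ is a signed count of the ways to build $\lambda$ from $h$ dominoes, with a Young diagram at every stage. The number of vertical dominoes has the same parity as the number of cells in the odd-numbered rows of $\lambda$. All terms in the count therefore have the same sign.

It remains to build one such diagram inside the rectangle. If the rows have even length, fill them in order with horizontal dominoes. If the columns have even length, fill them in order with vertical dominoes. If both lengths are odd, fill all but the last column with horizontal dominoes, row by row. Then fill the last column from the top with vertical dominoes, leaving its bottom cell empty.

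Each construction uses exactly $h$ dominoes. Hence $\varrho^h\ne0$. $\square$
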